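# Optimal Rates for Kernel Estimation in the Far Tail When Applying Importance Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many importance sampling (IS) replications are needed to estimate a density, a tail probability, a quantile and the sparsity function far in the tail, using only the outputs and their weights. Rarity enters through λ, the hazard rate in units of the spread of the sampler. We assume that the log density has a bounded derivative of some order s ≥ 2 where the sampler operates, that the hazard rate is regular there, and that the weights satisfy second-moment conditions. If the sampling density is bounded, the usual IS density, tail and quantile estimators need a sample size of order at least λ. We give a tilted kernel estimator that needs a sample size independent of λ, and we determine the minimax rates in probability for all four quantities. For the sparsity function, the relative error even decreases to zero as λ grows. Under additional conditions we obtain confidence intervals whose asymptotic validity is uniform in λ.

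## 1 INTRODUCTION

Nakayama (2011) introduces IS into kernel estimation of a density f, with the tails as the motivation. That paper also estimates the *sparsity function* 1/f(ξ_p) at the p-quantile ξ_p, which enters confidence intervals for ξ_p (Glynn 1996; Chu and Nakayama 2012). Its theory fixes the point of estimation and lets the sample size n grow. In that regime, tail probabilities and quantiles converge at rate n^{-1/2}, and the density and the sparsity function converge more slowly. Its experiments, however, push p toward 1. This raises a question: as the point moves into the tail, how accurately can each of these quantities be recovered from a given IS run, and is the density still the hard one?

The relevant parameter is the number λ of factors of e by which the tail decays across the spread of the sampler. It has order √m for an exponentially twisted sum of m terms, and order 1/ε for a mean shift of Gaussian noise of amplitude ε. For the activity network of Nakayama (2011) it has order log(1/(1−p)). The usual estimators effectively use only a fraction 1/λ of the sample.

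We show that the remaining observations can be used without any knowledge of the model. In its simplest form, our estimator is

$$\tilde f_n(y)=\inf_{\theta\in\mathbb R}\ \frac1n\sum_{j=1}^n W_j\,e^{\theta(X_j-y)}\,k_h(y-X_j),\tag{1}$$

where X_j is the output, W_j is its weight and k_h is a scaled kernel. Setting θ = 0 gives the estimator of Nakayama (2011). Under the smoothness, hazard-rate and moment assumptions of Section 2.2, this construction and its higher-order versions attain the rates in Table 1. No estimator based on the pairs (X_j, W_j) has better worst-case rates.

**Table 1:** Minimax rates in probability under Assumptions A1–A3. Errors are relative. For the quantile, the error is measured in units of 1/λ, which corresponds to relative error in its exceedance probability.

| Quantity | 1 ≤ λ ≤ n^{1/(2s+1)} | λ ≥ n^{1/(2s+1)} |
|---|---|---|
| Density | n^{-s/(2s+1)} | n^{-s/(2s+1)} |
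| Tail probability, quantile | (λ/n)^{1/2} | n^{-s/(2s+1)} |
| Sparsity function | n^{-s/(2s+1)} | λ^{-1} n^{-(s−1)/(2s+1)} |

The familiar order of difficulty therefore reverses at λ ≍ n^{1/(2s+1)}. Beyond that point the sparsity function is the easiest quantity. Moreover, integrating a density estimate gives a tail estimate whose error is smaller, by an unbounded factor, than the worst-case standard deviation of any unbiased estimator.

Earlier methods with a sample size independent of rarity use the structure of the model. For sums, Blanchet, Leder, and Glynn (2009) make the twist state dependent, and Dey, Juneja, and Agarwal (2012) simulate a Fourier inversion integral. The closest work is that of Li et al. (2026) on small Gaussian noise. Building on Chatterjee and Diaconis (2018), they show that the usual mean-shift estimator needs a growing sample size. They remove the growth with either a control variate or a new sampler, both built from the Hessian of the model. Our rate in n is slower than theirs, but we need neither a Hessian nor a new sampler, and the same procedure covers non-Gaussian models. Relative errors of the usual quantile estimators in extreme regimes are studied by Li, Kaplan, and Nakayama (2024) and Nakayama and Tuffin (2024).

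The estimator itself has several precedents. When the weight is a known function of the output, one can smooth the sampling density first and reweight afterward (Bhattacharyya, Franklin, and Richardson 1988). Hjort and Glad (1995) divide out a fitted parametric shape before smoothing, and Loader (1996) and Hjort and Jones (1996) fit local log-polynomial models by likelihood. Our criterion is a local, weighted form of the exponential loss of Shah, Shah, and Wornell (2021), and it has the same form as the local Whittle likelihood of Fan and Kreutzberger (1998). To our knowledge, its use for IS output, the uniformity in λ and the rates in Table 1 are new.

Section 2 gives the framework and shows that the usual estimators fail. Section 3 contains the main results. Section 4 verifies the assumptions for three models, and Section 5 concludes. All theorems are proved in the Appendix.

## 2 BACKGROUND

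### 2.1 Importance Sampling

A *model* is the law of a pair (X, W) in which W ≥ 0, X has a density g, and

$$E[Wu(X)]=\int u(x)f(x)\,dx\qquad\text{for all measurable }u\ge0,$$

where f is a probability density. The symbols P and E refer to the sampling measure, and E[Y; A] means E[Y I(A)], with I the indicator function. We observe n independent copies (X_j, W_j). The theory in Nakayama (2011) concerns W = L(X) with L = f/g. We also allow W to depend on the inputs of the simulation.

Let G(x) = ∫_x^∞ f be the tail function and H = f/G the hazard rate. The kernel k is a bounded symmetric density that vanishes outside [−1,1] and is bounded away from zero on [−1/2,1/2]. The uniform and Epanechnikov kernels qualify. With k_h(x) = k(x/h)/h, the usual estimators are

$$\hat G_n(x)=\frac1n\sum_{j}W_jI(X_j>x),\qquad \hat\xi_{p,n}=\inf\{x:\hat G_n(x)\le1-p\},\qquad \hat f_n^*(y)=\frac1n\sum_jW_jk_h(y-X_j).$$

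### 2.2 The Rare-Event Regime

We choose the origin and unit of X so that the sampler covers J = [−2,2] and the point of interest lies in [−1,1]. Our estimators depend on this choice only through the bandwidth. Fix an integer s ≥ 2 and a constant B ≥ 1. The parameter λ ≥ 1 is unrestricted.

**Assumption A1** On J, f is positive and s times continuously differentiable, and |(log f)^{(s)}| ≤ B.

**Assumption A2** On J, λ/B ≤ H ≤ Bλ and |H′/H| ≤ B.

**Assumption A3(q)** For all Borel sets A ⊂ J and all z ∈ J,

$$E[(W/f(X))^q;\,X\in A]\le B|A|,\qquad E[W^q;\,X>z]\le Bf^q(z)/\lambda .$$

Here |A| is Lebesgue measure, and A3 alone means A3(2). When W = L(X), the first part of A3 says that g ≥ 1/B almost everywhere on J. The second part says that the usual tail estimator has relative second moment O(λ). Some results also need the following condition, which excludes samplers close to the zero-variance one.

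**Assumption A4** On J, g ≤ B.

*All limits are taken as n → ∞ along an arbitrary sequence of models, values of λ and points of interest*, with s, B and k fixed. Statements involving O_P or convergence in distribution (⇒) are thus uniform over all of these. Positive constants c and C may change between occurrences, but they never depend on n, h or λ. We write a ≍ b when ca ≤ b ≤ Ca.

### 2.3 Failure of the Usual Estimators

**Theorem 1** Suppose A1–A4 hold, y and ξ_p lie in [−1,1], and n/λ → 0. Then $\hat G_n(y)/G(y)\Rightarrow0$, and $\lambda|\hat\xi_{p,n}-\xi_p|\to\infty$ in probability. There is no deterministic sequence of bandwidths h ∈ (0,1] for which $\hat f_n^*(y)/f(y)\Rightarrow1$.

A narrow window contains too few observations, and a wide one is dominated by the weights on its left side.

## 3 TILTED IS KERNEL ESTIMATOR

Fix a window J_h = [y−h, y+h]. Let $\tilde\pi$ minimize the convex function

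$$M_n(\pi)=\frac1n\sum_{j=1}^nW_je^{-\pi(X_j)}k_h(y-X_j)+\int\pi(x)k_h(y-x)\,dx\tag{2}$$

over polynomials π of degree at most s−1. For x ∈ J_h, define

$$\tilde f_n(x)=e^{\tilde\pi(x)},\qquad \tilde G_n(x)=\int_x^{y+h}\tilde f_n(t)\,dt+\hat G_n(y+h).\tag{3}$$

If there is no unique minimizer, the estimators may be defined arbitrarily. For s = 2, minimizing first over the constant term of π gives (1), and we always take (1) as the definition of $\tilde f_n(y)$. Restricting π to constants would give $\hat f_n^*(y)$.

The criterion has an exact equivariance. If each W_j is multiplied by $e^{\pi_1(X_j)}$, where π₁ has degree at most s−1, then $\tilde\pi$ becomes $\tilde\pi+\pi_1$. A steep trend in the weights therefore costs nothing, even when it is unknown.

For instance, Example 1 of Nakayama (2011) takes f and g to be the N(0,1) and N(ν,1) densities. At y = ν, equivariance shows that the law of $\tilde f_n(y)/f(y)$ is the same for all ν, for every n and h. By Theorem 1, the usual estimator fails there when n = o(ν).

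### 3.1 Consistency and Relative MSE

Put

$$r=h^s+(nh)^{-1/2},\qquad\kappa=\lambda h,\qquad\eta(x)=\tilde\pi(x)-\log f(x).$$

**Theorem 2** Suppose A1 and the first part of A3 hold, and J_h ⊂ J. If 0 < δ < 1 and r ≤ c√δ, then with probability at least 1−δ the minimizer of (2) exists, is unique and satisfies

$$\sup_{J_h}\big(|\eta|+h|\eta'|\big)\le Cr/\sqrt\delta .$$

If s = 2, then for every n,

$$E\big[(\tilde f_n(y)/f(y)-1)^2\big]\le C\big(h^4+(nh)^{-1}\big).$$

Neither bound involves λ, and no smoothness of g is required.

### 3.2 Tail Probabilities, Quantiles and the Sparsity Function

To estimate a quantile, we center the window at the usual estimator $\hat\xi_{p,n}$, computed from an independent pilot sample of size n. We then let $\tilde\xi$ be the solution in J_h of $\tilde G_n(\tilde\xi)=1-p$, and we estimate the sparsity function by $1/\tilde f_n(\tilde\xi)$.

**Theorem 3** Suppose A1–A3 hold, h → 0 and nh² → ∞.

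(a) If the window is centered at y ∈ [−1,1], then

$$\frac{\tilde f_n(y)}{f(y)}-1=O_P(r),\qquad\frac{\tilde G_n(y)}{G(y)}-1=O_P\big(r\min(1,\sqrt\kappa)\big).$$

(b) If ξ_p ∈ [−1,1], then $\tilde\xi$ exists with probability tending to 1, and

$$\lambda(\tilde\xi-\xi_p)=O_P\big(r\min(1,\sqrt\kappa)\big),\qquad\frac{f(\xi_p)}{\tilde f_n(\tilde\xi)}-1=O_P\big(r\min(1,1/\kappa)\big).$$

The bandwidth h = n^{-1/(2s+1)} gives every entry of Table 1, and it does not depend on λ. Any prescribed accuracy and confidence can thus be reached with one sample size for all λ.

The last rate has a simple explanation. We have f(ξ_p) = (1−p)H(ξ_p), where 1−p is known. The hazard rate is close to the slope of −log f, which has size λ and is estimated with an absolute error that does not grow with λ.

### 3.3 Optimality of the Rates

Let φ and Φ be the standard normal density and distribution function.

**Theorem 4** Let B be sufficiently large, depending on s. Let n ≥ 1, λ ≥ 1, y = 0 and p = Φ(λ). Consider the models that satisfy A1–A4, have ξ_p ∈ [−1,1], and have $W=e^{-\lambda X-\lambda^2/2}$.

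(a) For each quantity in Table 1 and each estimator of it, there is such a model in which the error is at least c times the tabulated rate with probability at least 1/4.

(b) Any estimator of G(0) that is unbiased in all these models has variance at least cλG²(0)/n when g = φ.

The lower bounds thus hold even when the sampler is known to be a specified exponential twist.

### 3.4 Asymptotic Normality and Confidence Intervals

Let v = (v_0, …, v_{s−1})ᵀ be the orthonormal polynomials for the weight k, with v_0 = 1, and write $\bar v(x)=v((x-y)/h)$. Let S_n(x) be the sample standard deviation of

$$\tilde Y_j(x)=W_jI(X_j>y+h)+\frac{W_jk_h(y-X_j)}{\tilde f_n(X_j)}\,\bar v(X_j)^T\!\int_x^{y+h}\tilde f_n(t)\bar v(t)\,dt,\tag{4}$$

where the second term is zero for X_j ∉ J_h. Let β_p² = Var[W I(X > ξ_p)]/f²(ξ_p), the variance constant in the central limit theorem of Glynn (1996).

**Theorem 5** Suppose A1–A4 and A3(3) hold, nh² → ∞ and nh^{2s+1} → 0. In the settings of Theorem 3(a) and 3(b), respectively,

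$$\frac{\sqrt n\,(\tilde G_n(y)-G(y))}{S_n(y)}\Rightarrow N(0,1),\qquad\frac{\sqrt n\,\tilde f_n(\tilde\xi)(\tilde\xi-\xi_p)}{S_n(\tilde\xi)}\Rightarrow N(0,1).$$

Moreover, $S_n(\tilde\xi)/\tilde f_n(\tilde\xi)=\beta_p\,O_P(\min(1,\kappa^{-1/2}))$.

Hence

$$\tilde\xi\ \pm\ \Phi^{-1}(1-\alpha/2)\,\frac{S_n(\tilde\xi)}{\sqrt n\,\tilde f_n(\tilde\xi)}$$

has asymptotic coverage 1−α, however fast λ grows with n. When λh → ∞, it is shorter by an unbounded factor than the usual interval, even if that interval uses the exact sparsity function.

## 4 EXAMPLES

The following criterion makes the assumptions easy to check.

**Proposition 6** Let λ ≥ 1, γ > 0 and q ≥ 2, and write $W=\gamma e^{-\lambda X}R$ and $f(x)=\gamma e^{-\lambda x}w(x)$. Suppose that for some K:

1. on [−2,3], w is s times continuously differentiable, w ≥ 1/K, and |w^{(i)}| ≤ K for 0 ≤ i ≤ s;
2. E[R^q; X ∈ A] ≤ K|A| for all Borel A ⊂ [−2,3];
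3. E[W^q; X > 3] ≤ K(γe^{−3λ})^q.

Then A1, A2 and A3(q) hold, with B depending only on K, s and q.

Note that E[R; X ∈ A] = ∫_A w.

**Example 1 (twisted sums)** Twist each of m i.i.d. summands with a fixed parameter θ > 0. Suppose the twisted law has finite variance σ² and a characteristic function that is O(|t|^{−a}) for some a > 0. Let X be the sum, standardized under the twisted law. Then R = 1, w = g and λ = θσ√m.

By Fourier inversion, each derivative of g converges uniformly to that of φ. Indeed, the characteristic function of X has a Gaussian bound for |t| ≤ c√m, and the rest of the inversion integral is exponentially small. So A1–A4 and A3(3) hold for every s and all large m.

**Example 2 (activity network)** The network in Nakayama (2011) has five independent unit exponential activities and paths {1,2}, {1,3,5} and {4,5}. Differentiating the distribution function given there shows that the longest path length T has density

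$$(t^2/2+2t-6)e^{-t}+(3+7t-t^2)e^{-2t}+3e^{-3t}.$$

Put ℓ = log(1/(1−p)). We use a sampler of the same type as in that paper, namely an equal mixture of three laws. Under the ith law, the d_i activities on path i are exponential with mean ℓ/d_i. Keeping only the mixture component of the longest path gives $W\le3\ell^3e^{-T+3T/\ell}$ for ℓ > 3.

Take X = 4(T−ℓ)/ℓ, λ = ℓ/4 and γ = ℓ³e^{−ℓ}. Then R ≤ Ce^{3X/4}. As p → 1, w converges with all its derivatives on [−2,3] to (1+x/4)²/8. So Proposition 6 applies for every s and q, and the p-quantile of X tends to 0.

For A4, the density of T is at most the sum of the densities of the path lengths. A path containing a tilted activity has density at most 3/ℓ, and any other path has exponentially small density beyond ℓ/2. Thus Theorems 3 and 5 hold uniformly as p → 1.

**Example 3 (small Gaussian noise)** Let Z be standard normal in ℝ^d, with d fixed, and let Ψ be of class C^{s+1}. We want P(Ψ(εZ) > ℓ) for small ε. Suppose {Ψ ≥ ℓ} has a unique point u* ≠ 0 closest to the origin, and that ∇Ψ(u*) ≠ 0. After a rotation, u* = (a,0) with a > 0. We sample U = u* + εZ and set

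$$X=(\Psi(U)-\ell)/\varepsilon,\qquad W=\gamma e^{-aZ_1/\varepsilon},\qquad\gamma=e^{-a^2/(2\varepsilon^2)}.$$

By the implicit function theorem, a neighborhood N of u* is parametrized as (a+ζ(t,u), u) for |t|, |u| ≤ δ₀, with Ψ = ℓ+t and ζ_t > 0. Here ζ(0,0) = 0 and ∇_uζ(0,0) = 0. Put b = ζ_t(0,0) and Q = ∇²_uζ(0,0), and assume that Id + qaQ is positive definite. For s = q = 2, these conditions follow from Assumptions 2.1 and 2.3(ii) of Li et al. (2026).

We first localize: when U ∉ N, replace X by an independent uniform variable on [−4,−3]. Take λ = ab/ε, and let z denote the last d−1 coordinates of Z. For x ∈ [−2,3] and |z| ≤ δ₀/ε, the joint density of (X,z) and the value of R are

$$\phi\big(\zeta(\varepsilon x,\varepsilon z)/\varepsilon\big)\,\zeta_t(\varepsilon x,\varepsilon z)\,\phi_{d-1}(z),\qquad R(x,z)=\exp\{-a\varepsilon^{-2}[\zeta(\varepsilon x,\varepsilon z)-b\varepsilon x]\},$$

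where φ_{d−1} is the standard normal density on ℝ^{d−1}.

The x-derivatives of log R of orders 1 to s are O(1+|z|). The joint density and its first s derivatives in x are O(φ_{d−1}(z)). Also, log R(0,z) ≤ −a zᵀQz/2 + δ|z|², where δ is arbitrarily small when δ₀ is. Hence

$$R^j(x,z)\,\phi_{d-1}(z)\le Ce^{-c|z|^2},\qquad j\in\{0,1,q\}.$$

Integrating over z gives A4, condition 2 and the upper bounds in condition 1. Integrating over |z| ≤ 1 gives w ≥ c. On {X > 3}, monotonicity of ζ in t gives W ≤ γe^{−3λ}R(3,z), which yields condition 3. So Proposition 6 applies to the localized model.

Localization changes the sample with probability at most $ne^{-c/\varepsilon^2}$. By uniqueness of u* and compactness, points outside N with Ψ ≥ ℓ have norm at least a+c. Localization therefore changes G(0) by a relative amount $O(e^{-c/\varepsilon^2})$. Consequently, the tail-probability bound in Theorem 3(a) holds for the original problem whenever log n = o(ε^{−2}). In particular, one sample size suffices for all small ε, and the estimator never uses N or Q.

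## 5 CONCLUDING REMARKS

Under A1–A3, the outputs and weights of an IS run determine the density, the tail probability and the quantile to an accuracy that does not deteriorate with rarity. They determine the sparsity function to an accuracy that improves with it. One convex fit attains all four minimax rates.

These results concern rates, and we report no numerical experiments. The gain for quantiles requires λh to be large, which in Example 2 happens only at very extreme levels. Apart from the second part of Theorem 2, the upper bounds hold in probability and are not moment bounds. The lower bounds do not restrict methods that use the inputs or derivatives of the model. Choosing s and h from the data remains open.

## APPENDIX: PROOFS

We use the identity (log H)′ = (log f)′ + H. For x ≤ z in J, A2 and A3 give

$$e^{-B\lambda(z-x)}\le\frac{G(z)}{G(x)}\le e^{-\lambda(z-x)/B},\qquad f(x)\asymp\lambda G(x),\qquad|(\log f)'(x)|\le C\lambda,\tag{5}$$

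$$\operatorname{Var}\hat G_n(z)\le C\lambda G^2(z)/n.\tag{6}$$

### Proof of Theorem 1

For fixed M, the probability that some X_j lies within M/λ of y is at most 2nBM/λ → 0. The contribution to $\hat G_n(y)/G(y)$ from observations above y+M/λ has mean at most e^{−M/B}. Letting M → ∞ proves the first claim. The second follows from the same bound at ξ_p, because $\hat\xi_{p,n}$ is either an observation or −∞.

For the third claim, pass to a subsequence on which nh is bounded or tends to infinity. In the first case the window is empty with probability at least (1−2Bh)ⁿ, which stays away from zero.

In the second case λh → ∞. On A = [y−h/2, y−h/4], (5) gives f ≥ cf(y)e^{cλh}, so

$$\frac{\hat f_n^*(y)}{f(y)}\ge ce^{c\lambda h}\cdot\frac1{nh}\sum_j\frac{W_j}{f(X_j)}I(X_j\in A).$$

The last factor has mean 1/4 and variance O(1/(nh)). The ratio therefore tends to infinity in probability. ∎

### Proof of Theorem 2

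Let π₀ be the Taylor polynomial of log f at y of degree s−1. On J_h,

$$|\pi_0-\log f|+h|(\pi_0-\log f)'|\le Ch^s.\tag{7}$$

Let e₀ = (1,0,…,0)ᵀ = ∫vk, and define

$$\omega_j=\frac1nW_je^{-\pi_0(X_j)}k_h(y-X_j),\qquad\Gamma=\sum_j\omega_j\bar v(X_j)\bar v(X_j)^T-\mathrm{Id},\qquad\Delta=\Gamma e_0 .$$

Orthonormality and (7) give EΓ = O(h^s). By (7) and A3, each entry of Γ has variance at most

$$\frac{C}{nh^2}\,E[(W/f(X))^2;\,X\in J_h]\le \frac{C}{nh}.$$

Thus, in the Frobenius norm,

$$E\|\Gamma\|^2\le Cr^2.\tag{8}$$

Write $\pi=\pi_0+a^T\bar v$. Up to an additive constant, (2) equals

$$m(a)=\sum_j\omega_je^{-a^T\bar v(X_j)}+a^Te_0,$$

and ∇m(0) = −Δ. Let V = sup_{[−1,1]}|v| ≥ 1, and suppose ‖Γ‖ ≤ 1/(24V). For |a| ≤ 1/V,

$$\nabla^2m(a)\succeq e^{-1}(\mathrm{Id}+\Gamma)\succeq\mathrm{Id}/6,\qquad\text{so}\qquad m(a)-m(0)\ge-|\Delta||a|+|a|^2/12 .$$

The right side is positive when |a| = 1/V. By convexity, m has a unique global minimizer $\tilde a$, and $|\tilde a|\le12|\Delta|\le12\|\Gamma\|$. The first claim follows from (7), (8) and Markov's inequality. Expanding the equation $\nabla m(\tilde a)=0$ also gives

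$$\tilde a=\Delta+O(\|\Gamma\|^2).\tag{9}$$

Now let s = 2. If ‖Γ‖ ≤ 1/(24V), the bound on $\tilde a$ gives $|\tilde f_n(y)/f(y)-1|\le C\|\Gamma\|$. Otherwise, taking θ = −(log f)′(y) in (1) gives

$$0\le\tilde f_n(y)/f(y)\le\sum_j\omega_j\le1+\|\Gamma\|,$$

so the same bound holds with a larger C. The second claim follows from (8). ∎

### Proof of Theorem 3

Write ξ = ξ_p.

*Step 1: the pilot.* We claim that for 0 < a ≤ 1,

$$P(|\hat\xi_{p,n}-\xi|>a)\le\frac C{n\lambda a^2}+\frac C{na}.\tag{10}$$

If $\hat\xi_{p,n}>\xi+a$, then $\hat G_n(\xi+a)>G(\xi)\ge(1+\lambda a/B)G(\xi+a)$. By (6) and Chebyshev's inequality, this has probability at most C/(nλa²).

If $\hat\xi_{p,n}<\xi-a$, then $\hat G_n(\xi-a)\le G(\xi)$. On [ξ−a, ξ] we have f ≥ λG(ξ)/B. So $\hat G_n(\xi-a)$ is at least the sample mean of

$$WI(X>\xi)+\frac{\lambda G(\xi)}B\,\frac W{f(X)}\,I(\xi-a<X\le\xi).$$

This variable has mean (1+λa/B)G(ξ) and second moment at most C(λ+λ²a)G²(ξ). Chebyshev's inequality completes the proof of (10).

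With a = h/4, the bound (10) tends to zero. By conditioning on the pilot, we may assume in part (b) that y is deterministic and |y−ξ| ≤ h/4.

*Step 2: the density and the tail.* By Theorem 2, sup|η| = O_P(r) and sup|η′| = O_P(r/h). This proves the claim for the density.

Put z = y+h. By (5) and (6), uniformly in |x−y| ≤ h/2,

$$\frac{G(x)-G(z)}{G(x)}\asymp\min(1,\kappa),\qquad\frac{G(z)}{G(x)}\le e^{-c\kappa},\qquad\frac{\hat G_n(z)-G(z)}{G(x)}=O_P\big(r\sqrt\kappa\,e^{-c\kappa}\big).\tag{11}$$

The last bound uses √(λ/n) ≤ r√κ. We also have

$$\tilde G_n(x)-G(x)=\int_x^zf(t)(e^{\eta(t)}-1)\,dt+\hat G_n(z)-G(z).\tag{12}$$

Hence $\tilde G_n(x)/G(x)-1=O_P(\rho)$, where ρ = r min(1,√κ). This proves (a).

*Step 3: the quantile.* Let $D=\tilde G_n(\xi)-G(\xi)$, so that D/G(ξ) = O_P(ρ). The equation defining $\tilde\xi$ is

$$\int_\xi^{\tilde\xi}\tilde f_n(t)\,dt=D.\tag{13}$$

If sup|η| ≤ 1, then $\tilde f_n(t)\ge c\lambda G(\xi)$ for |t−ξ| ≤ min(h/4, 1/λ). So (13) has a solution in that range, with $\lambda|\tilde\xi-\xi|\le C|D|/G(\xi)$, provided that |D|/G(ξ) ≤ c min(1,κ). This proviso holds with probability tending to 1, because κ ≥ h gives

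$$\rho/\min(1,\kappa)\le r/\sqrt h=h^{s-1/2}+(nh^2)^{-1/2}\to0 .$$

The solution is unique because $\tilde G_n$ is strictly decreasing.

*Step 4: the sparsity function.* Since $\tilde G_n(\tilde\xi)=G(\xi)$,

$$\frac{f(\xi)}{\tilde f_n(\tilde\xi)}=\frac{H(\xi)}{H(\tilde\xi)}\cdot\frac{e^{-\eta(\tilde\xi)}\tilde G_n(\tilde\xi)}{G(\tilde\xi)}.$$

By A2 and Step 3, the first factor is 1 + O_P(r/λ), and 1/λ ≤ min(1,1/κ). For the second factor, write

$$e^{-\eta(x)}\tilde G_n(x)-G(x)=\int_x^zf(t)\big(e^{\eta(t)-\eta(x)}-1\big)dt+(e^{-\eta(x)}-1)G(z)+e^{-\eta(x)}\big(\hat G_n(z)-G(z)\big).$$

When sup|η| ≤ 1, the absolute value of the integral is at most

$$C\sup|\eta'|\int_x^z(t-x)f(t)\,dt\le C\sup|\eta'|\int_x^zG(t)\,dt\le C\sup|\eta'|\,G(x)\min(h,1/\lambda).$$

By (11), the other two terms are $G(x)\,O_P(r(1+\sqrt\kappa)e^{-c\kappa})$. All three terms are therefore G(x) O_P(r min(1,1/κ)), uniformly in |x−y| ≤ h/2. Taking $x=\tilde\xi$ completes the proof. ∎

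### Proof of Proposition 6

A1 holds because log f − log w is linear. Hölder's inequality and condition 3 give G(3) ≤ Cγe^{−3λ}. For x ∈ J it follows that

$$\bar w(x):=\frac{\lambda e^{\lambda x}G(x)}\gamma=\int_x^3\lambda e^{-\lambda(t-x)}w(t)\,dt+O(\lambda e^{-\lambda})=w(x)+O(1/\lambda).$$

The term O(λe^{−λ}) is nonnegative, so $\bar w\ge(1-e^{-1})/K$. Thus

$$H=\lambda w/\bar w\asymp\lambda,\qquad(\log H)'=w'/w+\lambda(w-\bar w)/\bar w=O(1),$$

which is A2. The first part of A3(q) follows from W/f(X) = R/w(X). For the second part, conditions 2 and 3 give, for z ∈ J,

$$E[W^q;X>z]\le K\gamma^q\big(e^{-q\lambda z}/(q\lambda)+e^{-3q\lambda}\big)\le Cf^q(z)/\lambda .\qquad∎$$

### Proof of Theorem 4

We use Le Cam's two-point method (Tsybakov 2009, Chapter 2).

*Construction.* Put $L(x)=e^{-\lambda x-\lambda^2/2}$, g₀ = φ and f₀ = Lφ = φ(·+λ). The p-quantile of f₀ is 0. Let h = n^{-1/(2s+1)} and κ = λh. Fix a smooth function χ with 0 ≤ χ ≤ 1 that is supported in [−1,1] and equals 1 on [−1/2,1/2].

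For 0 < b ≤ 1 and 0 < δ ≤ c₁b^s, with c₁ small, let u₀(x) be either δχ(x/b) or δ(x/b−τ)χ(x/b), where τ ∈ [0,1]. Then u₀ and its first s derivatives are O(c₁).

We correct u₀ outside [−2,3] so that both densities stay normalized. Let A₁ = [−4,−3] and A₂ = [−6,−5], and let L_i be the φ-weighted average of L over A_i. Then L₂ ≥ eL₁, and L ≤ L₁ on [−1,1]. Solve

$$t_1+t_2=-\int u_0\phi,\qquad t_1L_1+t_2L_2=-\int u_0L\phi .$$

Since t₂(L₂−L₁) = ∫u₀(L₁−L)φ, we have |t₁|+|t₂| ≤ Cδb. Set

$$u(x)=u_0(x)+\sum_{i=1}^2\frac{t_i\,I(x\in A_i)}{\int_{A_i}\phi},\qquad g_1=(1+u)\phi,\qquad f_1=(1+u)f_0 .$$

For small c₁, both g₁ and f₁ are probability densities, and f₁/g₁ = L. Proposition 6, with R = 1 and w = g_i, shows that both models satisfy A1–A3 with B depending only on s. Both also satisfy A4. The chi-square divergence of g₁ from g₀ is ∫u²φ ≤ Cδ²b.

*Part (a).* Take b ∈ [h,1] and δ = c₁(nb)^{−1/2}, which is at most c₁b^s. For small c₁, the chi-square divergence between the two samples is at most 1, so their total variation distance is at most 1/2. If the two values of a quantity are separated by Δ₀ in its error scale, every estimator therefore errs by at least Δ₀/4 with probability at least 1/4 in one of the models. It remains to compute the separations.

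For the density, take u₀ = δχ(x/h). Then f₁(0)/f₀(0) − 1 = δ = c₁h^s.

For the tail probability, take u₀ = δχ(x/b) with b = max(h,1/λ). Then δ = c₁ min(h^s, √(λ/n)), and (5) gives

$$\delta\ge G_1(0)/G_0(0)-1\ge\delta(1-e^{-c\lambda b})\ge c\delta .$$

By (5) again, the p-quantile of f₁ is positive and of order δ/λ. It lies in [0,1] for small c₁. This gives the bound for the quantile.

For the sparsity function, take u₀ = δ(x/h−τ)χ(x/h) with δ = c₁h^s and

$$\tau=\frac{\int_0^\infty(x/h)\chi(x/h)f_0(x)\,dx}{\int_0^\infty\chi(x/h)f_0(x)\,dx}.$$

Then G₁(0) = G₀(0), so both quantiles are 0, while f₁(0)/f₀(0) = 1−δτ. Let a = min(h,1/λ)/2. By (5), the numerator of τ is at least cf₀(0)a²/h, and the denominator is at most Cf₀(0)a. Hence δτ ≥ ch^s min(1,1/κ), as required.

*Part (b).* Take u₀ = δχ(λx). For an unbiased estimator T, the Cauchy–Schwarz inequality gives the Chapman–Robbins bound

$$\operatorname{Var}_0T\ge\frac{(G_1(0)-G_0(0))^2}{(1+\int u^2\phi)^n-1}\ge\frac{c\delta^2G_0^2(0)}{(1+C\delta^2/\lambda)^n-1}.$$

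Letting δ → 0 proves the claim. ∎

### Proof of Theorem 5

We again condition on the pilot. Let x = y for the first limit and x = ξ_p for the second. Put

$$z=y+h,\qquad\mu=G(x)-G(z),\qquad\lambda_h=\min(\lambda,1/h),\qquad \mathbf u=\int_x^zf(t)\bar v(t)\,dt .$$

Then $|\mathbf u|\le V\mu$. Define

$$Y=WI(X>z)+\frac W{f(X)}k_h(y-X)\,\bar v(X)^T\mathbf u,\qquad\sigma^2=\operatorname{Var}Y .$$

We have E[Y; X ∈ J_h] = μ and EY = G(x).

*Moments.* For q = 2 and q = 3, A3(q) and (11) give

$$E|Y|^q\le C\big(\mu^qh^{1-q}+\lambda^{q-1}G^q(z)\big)\le C\lambda_h^{q-1}G^q(x).\tag{14}$$

For a lower bound, let A = [−2,−3/2). Since E[W/f(X); X ∈ A] = 1/2, Cauchy–Schwarz and A3 give P(X ∈ A) ≥ 1/(2B). For small h, Y vanishes on {X ∈ A}. Hence (EY)² ≤ (1−1/(2B))EY², and so σ² ≥ EY²/(2B).

Now apply Cauchy–Schwarz and A4 separately on J_h and on (z, z+1/(2λ)]. This gives

$$\sigma^2\ge c\big(\mu^2/h+\lambda G^2(z)\big)\ge c\lambda_hG^2(x).\tag{15}$$

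The last step uses the first summand when κ ≥ 1 and the second when κ < 1. The same argument shows that Var[W I(X > x)] ≥ cλG²(x).

By (14) and (15), E|Y|³/(σ³√n) ≤ C(nh)^{−1/2} → 0. Lyapunov's theorem gives $\sqrt n(\bar Y-G(x))/\sigma\Rightarrow N(0,1)$, where $\bar Y$ is the sample mean. The sample variance of the Y_j, divided by σ², tends to 1 in probability. This follows by applying to $(Y_j-EY)^2/\sigma^2-1$ the inequality $E|\sum_jT_j|^{3/2}\le2\sum_jE|T_j|^{3/2}$ for independent centered T_j (von Bahr and Esseen 1965).

*Linearization.* By (7)–(9), $e^\eta-1=\Delta^T\bar v+O_P(h^s+r^2)$ uniformly on J_h. Replacing $e^{-\pi_0}$ by 1/f in Δ changes it by O_P(h^s). So (12) becomes

$$D:=\tilde G_n(x)-G(x)=\bar Y-G(x)+\mu\,O_P(h^s+r^2).$$

The bandwidth conditions give h^s + r² = o((nh)^{−1/2}), and (15) gives μ ≤ Cσ√h. The remainder is thus o_P(σ/√n), and √n D/σ ⇒ N(0,1).

For the quantile, Theorem 3 and (5) show that $\tilde f_n(t)/f(\xi_p)\to1$ in probability, uniformly for t between ξ_p and $\tilde\xi$. Then (13) gives

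$$\tilde f_n(\tilde\xi)(\tilde\xi-\xi_p)=D(1+o_P(1)).$$

*Studentization.* The vector integral in (4), evaluated at y or at $\tilde\xi$, differs from $\mathbf u$ by O_P(rμ + |D|). In the second case this uses (13). Hence, simultaneously for all j,

$$|\tilde Y_j-Y_j|\le O_P\big(r\mu+\sigma/\sqrt n\big)\,\frac{W_jI(X_j\in J_h)}{hf(X_j)} .$$

By A3, the last fraction has empirical root mean square O_P(h^{−1/2}). The two sample standard deviations therefore differ by

$$O_P\big(r\mu/\sqrt h+\sigma/\sqrt{nh}\big)=o_P(\sigma).$$

So S_n/σ ⇒ 1, which proves both limits. Finally, (14) and the bound following (15) give

$$\sigma^2/\operatorname{Var}[WI(X>\xi_p)]\le C\lambda_h/\lambda=C\min(1,1/\kappa),$$

which proves the last claim. ∎
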